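\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newcommand{\claim}[2]{\par\medskip\noindent\textbf{Claim #1:} #2\par\smallskip}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\RT}{\mathtt{RT}}
\newcommand{\MP}{\mathtt{MP}}
\newcommand{\St}{\mathrm{St}}

\title{The Value Curves of Strongly-Connected Mean-Payoff Poorman Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a poorman-bidding game, two players with finite budgets bid for each move of a token on a graph, and winning bids are paid to the bank. Avni, Henzinger, and Ibsen-Jensen showed that the value of a strongly-connected mean-payoff game at budget ratio $r$ is that of a random-turn game with bias $r$. We determine exactly which functions of $r$ arise in this way from finite graphs with rational weights. A non-constant function is such a \emph{value curve} iff it is continuous, piecewise rational over $\Q$, and each of its rational branches, continued beyond its own piece to all of $(0,1)$, satisfies two simple inequalities. Our main contribution is a construction that realizes every such function exactly, using only two weights. It follows that a number in $(0,1)$ is the threshold ratio of a strongly-connected mean-payoff game iff it is algebraic and has no other conjugate in $(0,1)$. Without strong connectivity, every algebraic number in $(0,1)$ occurs. Finally, we show that the curve can have exponentially many pieces, even with out-degree $2$ and bounded weights.
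\end{abstract}

\section{Introduction}

Games on graphs model systems that run forever against an adversarial environment. Two players move a token along the edges, and the resulting infinite path determines the outcome. In \emph{bidding games} \cite{LLPSU99}, every move is sold in an auction. Under the \emph{Richman} rule the buyer pays his opponent, and under the \emph{poorman} rule the money leaves the game. We consider \emph{mean-payoff} objectives, in which the players, Max and Min, compete over the long-run average of the visited weights.

On a strongly-connected graph, the value of a Richman game is a single number that does not depend on the budgets \cite{AHC19}. Avni, Henzinger, and Ibsen-Jensen \cite{AHI18} discovered that a poorman game has a whole curve of values. If Max holds a fraction $r$ of the money, then the value $f(r)$ is that of the \emph{random-turn game} in which he gets each move with probability $r$. We call $f$ the \emph{value curve}. In their application to online advertising, it describes how a share of the money turns into a share of the display time.

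Their theorem evaluates the curve at one ratio at a time. We ask how much more can be said about it. Which curves are possible? Which ratios can be the threshold for a non-negative payoff? How complicated can the curve of a small game be?

\begin{example}\label{ex:corner}
A root has two neighbors. The first leads to two leaves, with weights $0$ and $3$, and the second to one leaf, with weight $3/2$. The leaves lead back to the root, and all other weights are $0$. In the random-turn game the two neighbors are worth $3r$ and $3/2$ per three moves. Thus
\[
f(r)=\tfrac32r-r^2\ \text{ on }[0,\tfrac12],\qquad f(r)=r^2+\tfrac12(1-r)\ \text{ on }[\tfrac12,1].
\]
The formula changes at $r=\frac12$, where the players change their moves at the root.\hfill\qed
\end{example}

Standard arguments show that value curves are continuous, non-decreasing, and piecewise rational. One might expect all such functions to occur. This is far from true. For instance, $r-r^2/2$ is a value curve, but no value curve agrees with $r-r^2$ on any interval, however short. Also, a piecewise-linear value curve must be linear.

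The reason is that moves that are optimal at one ratio can be played at any other. This constrains each rational branch of $f$ \emph{outside} the interval on which it describes the value. We show that if a non-constant value curve $f$ agrees with a rational function $g$ on an interval $I$, then
\[
f(0)<g(s)<f(1)\quad\text{and}\quad\frac{g(s)-g(x)}{s-x}>0\qquad\text{for all }s\in(0,1),\ x\in I\cap(0,1),
\]
where the quotient is $g'(x)$ when $s=x$. The branch itself need not be monotone, as Example~\ref{ex:corner} shows.

Our main result is that there are no further constraints (Theorem~\ref{thm:main}). Every continuous function that is piecewise rational over $\Q$ and satisfies these inequalities is the value curve of a finite strongly-connected game whose only weights are $f(0)$ and $f(1)$. The construction is exact, simultaneously at all ratios. We do not bound its size.

The difficulty is that a bidding game has no chance vertices and no vertices that belong to one player. Its designer cannot say where the token goes after a bidding. The winner decides, and his preference varies with $r$. We first make the players follow prescribed moves for ratios near a given point. We then combine these local games by taking maxima and minima. Finally, we simulate the maxima and minima by bidding. The simulation shifts the payoff by a known function of $r$, and the local games are designed to cancel this shift exactly.

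The characterization has an arithmetic consequence. Poorman thresholds were known to be sometimes irrational \cite{LLPSU99,AHI18}. We show that $x\in(0,1)$ is the threshold ratio of a strongly-connected mean-payoff game with rational weights iff $x$ is algebraic and its minimal polynomial has no other root in $(0,1)$ (Theorem~\ref{thm:thresholds}). For example, $1/\sqrt2$ is such a threshold and $(2+\sqrt2)/4$ is not. One additional bidding, which chooses between two strongly-connected games, suffices to obtain every algebraic number in $(0,1)$.

Finally, we prove a lower bound on the size of the curve. For strongly-connected games of out-degree $2$, the value at one given ratio can be found in polynomial time \cite{AHI18}. This cannot be extended to listing the pieces of the curve: such a game with $O(n)$ vertices and bounded weights can have $2^n$ breakpoints (Theorem~\ref{thm:exp}).

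\paragraph*{Related work}
Random-turn games were studied in \cite{PSSW07}. The equivalence of \cite{AHI18} was extended to taxman bidding \cite{AHZ19} and all-pay bidding \cite{AJZ21}, where the value is read off the same curve at a bias that depends on the mechanism. Bidding games in which some vertices are owned by a player were introduced in \cite{AHGKM26}. To our knowledge, neither the set of value curves nor the set of their thresholds has been determined before.

The closest inverse theorem is due to Mossel and Peres \cite{MP05}. They show that a finite automaton can turn a coin of unknown bias $r$ into one of bias $g(r)\in(0,1)$ iff $g$ is rational over $\Q$. We borrow their use of P\'olya's theorem. The transitions of an automaton are fixed in advance, so neither breakpoints nor our second inequality arise there. Value functions have also been characterized for Markov decision processes, as functions of the discount factor \cite{LSS15}, and for matrix games with polynomial entries, where every continuous piecewise-rational function occurs \cite{ASZ19}. Both models allow the designer to hand a choice to a specific player. Our result on thresholds contrasts with absorbing recursive games, whose values include all real algebraic numbers \cite{AC26}.

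\section{Preliminaries}

\paragraph{Poorman games}
A \emph{game} is $\G=\langle V,E,w\rangle$, where $\langle V,E\rangle$ is a finite directed graph and $w:V\to\Q$. Every vertex $v$ has a nonempty set $N(v)$ of out-neighbors. In each round, Max and Min simultaneously submit bids within their budgets. The higher bidder pays his bid to the bank and moves the token to a neighbor. Max's \emph{payoff} is the lower limit of the average visited weight. His \emph{ratio} is his share of the total initial budget. The \emph{threshold ratio} of a vertex is the number $x$ such that, starting there, Max can guarantee a non-negative payoff when his ratio is above $x$, and Min can prevent this when it is below $x$.

\paragraph{Random-turn games}
In the game $\RT^r(\G)$, each move is given independently to Max with probability $r$, and otherwise to Min. For strongly-connected $\G$, the optimal expected payoff $\MP(\RT^r(\G))$ does not depend on the initial vertex.

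\begin{theorem}\label{thm:AHI}\emph{\cite{AHI18}}
Let $\G$ be strongly connected and $r\in(0,1)$. If Max's ratio is above $r$, he can guarantee a payoff of at least $\MP(\RT^r(\G))$. If it is below $r$, Min can guarantee a payoff of at most $\MP(\RT^r(\G))$.
\end{theorem}

\begin{definition}(\textbf{Value curves})
The \emph{value curve} of a strongly-connected game $\G$ is the function $f(r)=\MP(\RT^r(\G))$ on $[0,1]$.
\end{definition}

\paragraph{Potentials}
For a finite nonempty $S\subset\R$, let $T_rS=r\max S+(1-r)\min S$. For functions $a_1,\dots,a_n$ of $r$, we write $T\{a_1,\dots,a_n\}$ for the function $r\mapsto T_r\{a_1(r),\dots,a_n(r)\}$. Consider a strongly-connected game with value curve $f$, and the equations
\begin{equation}\label{eq:pot}
\lambda+h(v)=w(v)+T_r\{h(v'):v'\in N(v)\}\qquad(v\in V).
\end{equation}
We use two standard facts.

The first is \emph{comparison}: if \eqref{eq:pot} holds with $\le$, then $f(r)\ge\lambda$, and dually for $\ge$. Indeed, let Max always move to a neighbor that maximizes $h$. Then the accumulated sum of $w-\lambda$, plus the current value of $h$, is a submartingale with bounded increments.

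The second is that \eqref{eq:pot} has a solution for every $r\in[0,1]$. By \cite{GG04}, a monotone map $\Psi:\R^V\to\R^V$ that commutes with adding constants has a solution of $\Psi(h)=\lambda+h$, provided that the pairs $(v,v')$ with $\lim_{t\to\infty}\Psi(t\mathbf 1_{v'})(v)=\infty$ form a strongly-connected graph. For $r>0$ these pairs are the edges of $\G$, and $r=0$ is dual to $r=1$. By comparison, $\lambda=f(r)$. We call $h$ a \emph{potential} at $r$. Following \cite{AHI18}, up to scaling, the \emph{strength} of $v$ is $\St(v)=\max_{N(v)}h-\min_{N(v)}h$.

\paragraph{Admissible functions}
A function on $[0,1]$ is \emph{piecewise rational} if it is continuous and $[0,1]$ splits into finitely many closed intervals of positive length, its \emph{pieces}, on each of which it agrees with an element of $\Q(r)$, the \emph{branch} of the piece. Adjacent pieces have different branches, so their common endpoint, a \emph{breakpoint}, is algebraic. We write $g[x,s]=(g(s)-g(x))/(s-x)$ and $g[x,x]=g'(x)$.

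\begin{definition}(\textbf{Admissibility})
A piecewise-rational function $f$ is \emph{admissible} if, for every piece $I$, its branch $g$ has no pole in $(0,1)$ and satisfies:
\begin{itemize}
\item[(A1)] $f(0)<g(s)<f(1)$ for all $s\in(0,1)$;
\item[(A2)] $g[x,s]>0$ for all $x\in I\cap(0,1)$ and all $s\in(0,1)$.
\end{itemize}
\end{definition}

The next two sections prove the following theorem.

\begin{theorem}\label{thm:main}
A function $f:[0,1]\to\R$ is the value curve of a strongly-connected game iff it is a rational constant or is admissible. The game can be chosen with all weights in $\{f(0),f(1)\}$.
\end{theorem}

\section{Constraints on Value Curves}

We start with the easier direction.

\begin{lemma}\label{lem:necessary}
Every value curve $f$ is piecewise rational. If it is not constant, it is admissible.
\end{lemma}
\begin{proof}
Let $h$ be a potential at $r\in[0,1]$. Replacing $T_r$ by $T_s$ changes the right side of \eqref{eq:pot} by $(s-r)\St(v)$. By comparison,
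\begin{equation}\label{eq:lip}
|f(s)-f(r)|\le|s-r|\max_v\St(v),
\end{equation}
so $f$ is continuous.

A \emph{pattern} $\sigma$ consists of neighbors $v^+,v^-$ of each vertex $v$, together with a bottom strongly-connected component (BSCC) $R$ of the graph with edges $v\to v^\pm$. For $s\in(0,1)$, let $\pi_s$ be the stationary distribution of the chain on $R$ that moves to $v^+$ with probability $s$ and to $v^-$ otherwise. Its entries are positive and are rational functions of $s$ over $\Q$. Let $g_\sigma(s)=\sum_{v\in R}\pi_s(v)w(v)$.

For $r\in(0,1)$, choose a pattern in which $v^+$ maximizes and $v^-$ minimizes $h$ on $N(v)$. Then
\[
f(r)+h(v)=w(v)+s\,h(v^+)+(1-s)h(v^-)-(s-r)\St(v).
\]
Averaging with respect to $\pi_s$ gives
\begin{equation}\label{eq:chord}
g_\sigma(r)=f(r),\qquad g_\sigma[r,s]=\sum_{v\in R}\pi_s(v)\St(v).
\end{equation}
There are finitely many patterns. Hence the set $X$ of points of $(0,1)$ at which two distinct functions $g_\sigma$ agree is finite. By continuity, $f$ agrees with a single $g_\sigma$ on each component of $(0,1)\setminus X$, so it is piecewise rational. From now on, assume that $f$ is not constant.

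\claim{1}{Both one-sided derivatives of $f$ are positive at every $r\in(0,1)$.}
By \eqref{eq:lip}, some strength is positive. Let $2\eta$ be the least positive strength, let $d(v)$ be the distance from $v$ to a vertex of positive strength, and put $\psi(v)=\eta(r/2)^{d(v)}$. For $0<\epsilon<1-r$, with $v'$ ranging over $N(v)$,
\[
T_{r+\epsilon}\{h(v')+\epsilon\psi(v')\}\ \ge\ T_r\{h(v')\}+2\epsilon\psi(v).
\]
If $d(v)=0$, this holds because $\St(v)\ge2\eta$. Otherwise $h$ is constant on $N(v)$, and some neighbor has $r\psi(v')=2\psi(v)$. Comparison, applied to $h+\epsilon\psi$, gives $f(r+\epsilon)\ge f(r)+\epsilon\min\psi$. The left derivative is dual.

\claim{2}{Every piece $I$, with branch $g$, satisfies (A2) and (A1).}
Fix $s\in(0,1)$, and let $\kappa>0$ be the least entry of $\pi_s$ over all patterns. For $x\in(I\cap(0,1))\setminus X$, the pattern chosen at $x$ has $g_\sigma=g$. Thus \eqref{eq:chord} gives $g[x,s]\ge\kappa\,g[x,x]$. By continuity this holds for all $x\in I\cap(0,1)$, and Claim~1 gives (A2).

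For (A1), let $h$ be a potential at $0$. The numbers $w(v)+h(v')-h(v)-f(0)$, for $(v,v')\in E$, are non-negative. Take a pattern with $g_\sigma=g$. For each $s\in(0,1)$, the difference $g(s)-f(0)$ is an average of these numbers over the edges of its chain, with positive coefficients. So either $g>f(0)$ on $(0,1)$, or $g$ is constant, which Claim~1 excludes. The upper bound is dual.
\end{proof}

\section{Constructing a Game with a Given Curve}

Constants are realized by a self-loop. Fix an admissible $f$. The numbers $f(0)<f(1)$ are rational, so by an affine change of weights we may assume that $f(0)=0$ and $f(1)=1$. The function $f$ is strictly increasing, and by (A1) its branches have no poles in $[0,1]$. Let $m\ge1$ be the order of vanishing of $f$ at $0$, and $m'\ge1$ that of $1-f$ at $1$. We put
\[
F=f(1-f),
\]
which is within constant factors of $r^m(1-r)^{m'}$. ``Near $x$'' means at all points of $(0,1)$ in some neighborhood of $x$. ``Dually'' refers to exchanging the players, which replaces $f(r)$ by $1-f(1-r)$ and each gadget value $a(r)$, defined below, by $-a(1-r)$.

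\subsection{Warm up: gadgets}

Suppose that a win of Max shows his ad for one day, and a win of Min hides it for two days. Charge Max $f(r)$ per day. Then one bidding is worth $T\{1-f,-2f\}=r(1-f)-2(1-r)f$. This vanishes precisely when $f(r)=r/(2-r)$, which is the value curve of this auction. In general, we look for a subgame whose worth after the charge is identically $0$, and repeat it forever.

\begin{definition}(\textbf{Gadgets})
A \emph{gadget} is a finite directed multigraph with an entry and a distinct exit, which is the only vertex without outgoing edges. Each edge $e$ has a label $(\alpha_e,\beta_e)\in\Q_{\ge0}^2$, and every cycle must contain a nonzero label. The gadget is \emph{proper} if every path from the entry to the exit also contains one. A function $a:(0,1)\to\R$ is a \emph{value} of the gadget if for every $r$ there is an $h$ with $h(\text{entry})=a(r)$, $h(\text{exit})=0$, and
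\begin{equation}\label{eq:gadget}
h(v)=T_r\{\alpha_e(1-f(r))-\beta_ef(r)+h(v'):\ e\text{ an edge from }v\text{ to }v'\}
\end{equation}
at every vertex other than the exit. Let $\C$ be the set of locally Lipschitz values of gadgets. We call $a\in\C$ \emph{proper} if it is a value of a proper gadget.
\end{definition}

\begin{lemma}\label{lem:zero}
If the zero function is proper, then $f$ is the value curve of a strongly-connected game with weights in $\{0,1\}$.
\end{lemma}
\begin{proof}
Merge the exit of the gadget with its entry. The resulting graph, on $n$ vertices say, has a nonzero label on every cycle, and \eqref{eq:gadget} holds at all its vertices. Scale the labels and $h$ so that all $\alpha_e,\beta_e$ are integer multiples of $n$.

We release the weights one at a time through a queue. A position is a pair $(v,z)$, where $z=z_1\cdots z_k$ is a binary word, and its weight is $z_1$. If $k>n$, its only neighbor is $(v,z_2\cdots z_k)$. Otherwise it has a neighbor $(v',z_2\cdots z_k1^{\alpha_e}0^{\beta_e})$ for each edge $e$ from $v$ to $v'$. We keep the positions reachable from $(\text{entry},0^n)$. There are finitely many. The queue is never empty, because a nonzero label appends at least $n$ letters and at most $n-1$ zero labels occur in a row.

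For every $r\in(0,1)$, the function $(v,z)\mapsto h(v)+\sum_i(z_i-f(r))$ solves \eqref{eq:pot} with $\lambda=f(r)$. It still does so on any BSCC of this game. The value curve of the BSCC is therefore $f$ on $(0,1)$, and by continuity on $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:ops}
\begin{enumerate}
\item[(i)] $\C$ contains $0$ and the proper functions $c-f$, for rational $c\in[0,1]$. It is closed under sums, positive rational multiples, and $T$. These operations preserve properness, and a sum with one proper summand is proper.
\item[(ii)] If $D$ is proper, then so is the function $D^*$ that equals $D/r$ where $D\le0$ and $D/(1-r)$ where $D\ge0$.
\item[(iii)] Let $D,a_1,\dots,a_n$ be proper. If $\max_ia_i-\min_ia_i\le-D/r$ on $(0,1)$, then $\max_ia_i+\frac{1-r}rD$ is proper. If $\max_ia_i-\min_ia_i\le D/(1-r)$ on $(0,1)$, then $\min_ia_i+\frac r{1-r}D$ is proper.
\end{enumerate}
\end{lemma}
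\begin{proof}
For (i), use single edges, series composition, and scaling of labels. For $T\{a_1,\dots,a_n\}$, join a new entry to the entries of disjoint gadgets by edges with label zero, and merge their exits.

To this last gadget, add a copy of a proper gadget for $D$ that leads from the new entry back to itself. Every new cycle crosses this copy, so we obtain a gadget, which is proper if those of the $a_i$ are. Every solution $y$ of $y=T\{a_1,\dots,a_n,D+y\}$ is a value of it. In (iii), the function $y=\max_ia_i+\frac{1-r}rD$ is a solution, because $D+y=\max_ia_i+D/r\le\min_ia_i$. The other half is dual. For (ii), take $n=1$ and $a_1=0$. Then $y=D^*-D$ is a solution, and we add $D$.
\end{proof}

We often use that $T\{a,0\}$ equals $ra$ where $a\ge0$ and $(1-r)a$ where $a\le0$.

Call $a\in\C$ \emph{tame} if $-Kf\le a\le K(1-f)$ for some constant $K$. The functions $0$ and $c-f$ in (i) are tame, and the operations in (i) preserve tameness.

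\subsection{Multiplying by polynomials}

A polynomial $q$ of degree at most $n$ can be written as $\sum_jq_j\binom njr^j(1-r)^{n-j}$. The $q_j$ are its \emph{Bernstein coefficients}. We have $q_0=q(0)$ and $q_n=q(1)$, and the coefficients of $q'$ in degree $n-1$ are $n(q_{j+1}-q_j)$. By P\'olya's theorem \cite{Pol28}, if $q>0$ on $[0,1]$, then all $q_j$ are positive for all large $n$. If $q>0$ only on $(0,1)$, they are non-negative for all large $n$, as one sees by factoring out powers of $r$ and $1-r$.

Given a list $a_0,\dots,a_n\in\C$, replace it by the list of the functions $T\{a_j,a_{j+1}\}$, and do this $n$ times. We call the remaining function the \emph{grid} of the list. By induction, it equals
\begin{equation}\label{eq:grid}
\sum_j\binom njr^j(1-r)^{n-j}a_j(r)\qquad\text{at every $r$ with }a_0(r)\le\dots\le a_n(r).
\end{equation}

Our first use of grids is global and approximate. Call a piecewise-rational function $\varphi$ \emph{mild} if $\varphi(0)\ge0\ge\varphi(1)$ and, for some constant $K\ge0$, we have $\varphi'\ge-Kf'$ wherever both derivatives exist.

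\begin{lemma}\label{lem:approx}
For every mild $\varphi$ and $\delta>0$, there are $p\in\Q[r]$ and an integer $\Lambda>0$ such that $p-\Lambda f$ is proper and $|p-\Lambda f-\varphi|\le\delta F$.
\end{lemma}
\begin{proof}
Take $\Lambda\ge K+1$, so that $(\varphi+\Lambda f)'\ge f'$. On a short interval around each corner of $\varphi+\Lambda f$, replace the derivative by a positive function with the same integral, so as to make it continuous. This gives a $C^1$ function $\psi$, with $\psi'>0$ on $(0,1)$, that is within $\delta F/2$ of $\varphi+\Lambda f$ and equals it near $0$ and $1$.

Let $k=\max(m,m')$, and let $H\in\Q[r]$ agree with $\psi$ to order $k$ at $0$ and $1$. Then $(\psi-H)/(r(1-r))^k$ is $C^1$ on $[0,1]$. Approximate it within $\eta$ in the $C^1$ norm by $q\in\Q[r]$, and set $p=H+(r(1-r))^kq$. Then
\[
|p-\psi|\le\eta(r(1-r))^k,\qquad|p'-\psi'|\le(k+1)\eta(r(1-r))^{k-1}.
\]
For small $\eta$, the first bound is at most $\delta F/2$, and the second is less than $\psi'$ on $(0,1)$. Thus $p'>0$ on $(0,1)$, $p(0)\ge0$, and $p(1)\le\Lambda$. In high degree, the Bernstein coefficients therefore satisfy $0\le p_0\le\dots\le p_n\le\Lambda$. The grid of the proper functions $p_j-\Lambda f$ is $p-\Lambda f$.
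\end{proof}

Our second use is local and exact.

\begin{lemma}\label{lem:mult}
Let $x\in[0,1]$, let $W_1,\dots,W_k$ be tame, and let $q_1,\dots,q_k\in\Q[r]$ be positive on $(0,1)$. Suppose that, for some positive function $\rho$, we have $W_i/\rho\to\ell_i\in\R$ as $r\to x$. If $\sum_i\ell_iq_i'>0$ on $[0,1]$, then $\sum_iq_iW_i$ agrees near $x$ with a tame function.
\end{lemma}
\begin{proof}
In high degree, the Bernstein coefficients $q_{i,j}$ of the $q_i$ are non-negative, and $\sum_i\ell_i(q_{i,j+1}-q_{i,j})>0$ for every $j$. So the functions $a_j=\sum_iq_{i,j}W_i$ are tame, and near $x$ they are non-decreasing in $j$. Apply \eqref{eq:grid}.
\end{proof}

Lemma~\ref{lem:mult} requires a polynomial to have positive slope everywhere. The next lemma requires this only of the chords from $x$, which is the kind of information that (A2) supplies.

\begin{lemma}\label{lem:core}
Let $x\in(0,1)$, and let $P_+,P_-$ be tame with $P_+(x)>0>P_-(x)$. Let $A,B\in\Q[r]$ be positive on $[0,1]$. Suppose that $\Delta(s)=A(s)P_+(x)+B(s)P_-(x)$ satisfies $\Delta(x)=0$ and $\Delta[x,s]>0$ for all $s\in[0,1]$. Then, for every $A_0\in\Q[r]$ and all sufficiently small rational $\delta\ge0$, the function $(A+\delta A_0)P_++BP_-$ agrees near $x$ with a tame function.
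\end{lemma}
\begin{proof}
Write $\xi=P_+(x)$ and $\nu=-P_-(x)$. Choose $k$ so large that $(\frac s{1-s})^kB(s)/A(s)$ has positive logarithmic derivative on $(0,1)$. Define
\[
\theta(s)=\kappa\xi s^k-\nu(1-s)^k,\qquad\zeta(s)=\kappa s^kB(s)-(1-s)^kA(s),
\]
with $\kappa>0$ chosen so that $\theta(x)=0$. Since $\Delta(x)=0$, also $\zeta(x)=0$. Both $\theta[x,\cdot]$ and $\zeta[x,\cdot]$ are positive on $[0,1]$, the latter by the choice of $k$.

For a function $q$, put $q_+=A-\kappa s^kq$ and $q_-=B-(1-s)^kq$. The choice $q=\Delta/\theta$ gives $q_+=\nu\zeta/\theta$ and $q_-=\xi\zeta/\theta$, and all three are smooth and positive on $[0,1]$. Now take $q=(\Delta-\epsilon(s-x))/\theta$ with $\epsilon>0$ small. Then the four functions
\[
q,\qquad q_+,\qquad q_-,\qquad\xi q_+'-\nu q_-'+\theta(x)q'
\]
are positive on $[0,1]$, as the last one is $(\Delta-\theta q)'=\epsilon$. They remain positive when we replace $\kappa$ by a nearby rational, $q$ by a $C^1$-close element of $\Q[r]$, and $A$ by $A+\delta A_0$.

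Near $x$, the function $W=\kappa r^kP_++(1-r)^kP_-$ agrees with a tame function, and $W(x)=\theta(x)$. So Lemma~\ref{lem:mult}, with $\rho=1$, applies to
\[
q_+P_++q_-P_-+qW=(A+\delta A_0)P_++BP_-.\qedhere
\]
\end{proof}

\subsection{The cost of choosing between gadgets}

In Section~\ref{sec:together} we simulate maxima and minima, at the cost of shifting the result by a fixed function $-\Phi$. We define $\Phi$ now, so that we can compensate for it in advance.

The functions $\pm F$ are mild. Lemma~\ref{lem:approx} gives proper functions $U_\pm=p_\pm-\Lambda_\pm f$ with $F/2\le\pm U_\pm\le3F/2$. In particular, $p_\pm(0)=0$ and $p_\pm(1)=\Lambda_\pm$. Define the proper functions
\[
U=T\{U_+,U_-\}=rU_++(1-r)U_-,\qquad D_-=U_--(1-r)^{m'-1}f,\qquad D_+=U_++r^{m-1}(1-f).
\]
With $\omega=F/(r(1-r))$, there is a constant $\gamma>0$ such that
\begin{equation}\label{eq:tolerance}
-D_-/r\ge\gamma\omega\quad\text{and}\quad D_+/(1-r)\ge\gamma\omega.
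\end{equation}
We set
\begin{equation}\label{eq:Phi}
\Phi=-U-\frac{1-r}rD_--\frac r{1-r}D_+.
\end{equation}
Near $0$ we have $\Phi=c_0r^{m-1}+O(r^m)$, and near $1$ we have $\Phi=-c_1(1-r)^{m'-1}+O((1-r)^{m'})$, with $c_0,c_1>0$. These are Taylor expansions of rational functions, so $\Phi'\ge-Kf'$ near both endpoints, for some $K$. Away from the endpoints, $\Phi'$ is bounded and $f'$ is bounded away from $0$. Hence $\Phi$ is mild.

By Lemma~\ref{lem:approx}, fix $\Theta_0\in\C$ of the form $p-\Lambda f$ such that
\[
\Phi_0=\Phi-\Theta_0\quad\text{satisfies}\quad|\Phi_0|\le F.
\]
Our next goal is to express $\Phi_0$ by maxima and minima of tame functions.

\subsection{Solving the problem near one ratio}

\begin{lemma}\label{lem:local}
For every piece $I$ of $f$ and every $x\in I$, some tame function agrees with $\Phi_0$ at all points of $I$ near $x$.
\end{lemma}
\begin{proof}
Let $g$ be the branch of $I$, and let $c=f(x)$. Let $Q$ be the denominator of $g$ in lowest terms, chosen positive on $[0,1]$. By B\'ezout's identity,
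\[
M:=\Q[r]+\Q[r]g=Q^{-1}\Q[r].
\]
Let $\K$ be the set of elements of $\Q(r)$ that agree with a tame function at the points of $I$ near $x$. It contains $1-g$ and $-g$, and it is closed under sums and non-negative rational multiples. When we evaluate an element of $\K$ far from $x$, we mean the rational function and not the tame function that represents it.

We must show that $\K$ contains the rational function $\phi$ that agrees with $\Phi_0$ on $I$. By \eqref{eq:Phi}, we have $r(1-r)\phi\in M$ and
\begin{equation}\label{eq:residues}
\lim_{s\to0}s\phi(s)=(\Lambda_-+1)g(0)\ge0,\qquad\lim_{s\to1}(1-s)\phi(s)=-(\Lambda_++1)(1-g(1))\le0.
\end{equation}
We first build elements of $\K$ with prescribed signs at the endpoints.

\claim{1}{If $x>0$, there are $Y_0^+,Y_0^-\in M\cap\K$, non-positive near $x$ in $I$, with $Y_0^+(0)>0>Y_0^-(0)$ and $Y_0^+/r\in\K$. Dually, if $x<1$, there are $Y_1^+,Y_1^-\in M\cap\K$, non-negative near $x$ in $I$, with $Y_1^+(1)>0>Y_1^-(1)$ and $Y_1^-/(1-r)\in\K$.}
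Call a function $D$ \emph{safe} if it is proper, tame, non-negative near $0$, and non-positive near $1$. If $D$ is safe, so is the function $D^*$ of Lemma~\ref{lem:ops}(ii). Suppose that, near $x$ in $I$, a safe $D$ is non-positive and agrees with a nonzero $Y\in M$. Iterating the star gives $Y/r^d\in\K$ for every $d\ge0$. When $d$ is the order of vanishing of $Y$ at $0$, the quotient lies in $M$ and is nonzero at $0$. So it suffices to find one such $Y$ that is positive, and one that is negative, at all small $s>0$.

For the positive sign, (A2) gives $g(0)\le f(y)$ for all $y\in I$. If $g(0)<c$, take $D=c'-f$ for a rational $c'\in(g(0),c)$. If $g(0)=c$, then $x$ is the left endpoint of $I$, and $c\in(0,1)$ is rational. Take $D=c-f$. By (A2), $Y=c-g$ is positive on $(0,x)$.

For the negative sign, choose $k$ larger than the order of vanishing of $g$ at $0$, and so large that $r^{k+1}<f$ near $x$. The function $r^k-f$ is proper and tame, since $T\{r^j-f,-f\}=r^{j+1}-f$. For a large integer $K$, choose a rational $c'\in(0,1)$ such that $H=K(c'-f)$ satisfies $-c<H(x)<x^k-c$. Note that $c'\to c$ as $K\to\infty$. Let
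\[
D=T\{-f,\ H,\ r^k-f\}.
\]
Near $x$, the function $H$ is the middle one, so $D=r^{k+1}-f<0$. Near $0$, we have $D=rH-(1-r)f$, which is positive once $Kc'>f'(0)$. If $x<1$, then near $1$ we have $D\le r(1-f)+(1-r)H$, which is negative once $K(1-c')>f'(1)$. Thus $D$ is safe, and $Y=r^{k+1}-g$ is negative at small $s>0$.

\claim{2}{If $0<x<1$, there are $P_+,P_-\in M\cap\K$ with $P_+>0>P_-$ on $[0,1]$, such that $\Delta(s)=P_+(s)P_-(x)-P_-(s)P_+(x)$ satisfies $\Delta[x,\cdot]>0$ on $[0,1]$.}
Start with $P_+=1-g$ and $P_-=-g$, for which $\Delta=g-c$. By (A1) and (A2), all the inequalities hold on $(0,1)$. It remains to repair the endpoints.

The inequality for $\Delta$ fails only if $g(0)=c$ or $g(1)=c$. These make $x$ the left or the right endpoint of $I$, respectively, so at most one of them holds. Suppose that $g(0)=c$; the other case is dual. Then $g>0$ on $[0,1]$ and $Y_0^+=(c-g)/r^d$. Add $\eta Y_0^+$ to $P_-$, with $\eta>0$ rational and small enough that $P_-<0$ on $[0,1]$. Now
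\[
\Delta(s)=(g(s)-c)\bigl(1+\eta(1-c)/s^d\bigr)
\]
is negative at $0$, so $\Delta[x,\cdot]>0$ on $[0,1]$.

The only remaining possible failures are $P_-(0)=0$ and $P_+(1)=0$. Add $\eta'Y_0^-$ to $P_-$ and $\eta'Y_1^+$ to $P_+$. For small rational $\eta'>0$ this removes both, and by compactness it preserves the other inequalities.

\claim{3}{If $0<x<1$, then $\phi\in\K$.}
Let $A=-QP_-$ and $B=QP_+$. These polynomials are positive on $[0,1]$, and $AP_++BP_-=0$. Moreover, $A(s)P_+(x)+B(s)P_-(x)=Q(s)\Delta(s)$. We can thus apply Lemma~\ref{lem:core} to tame representatives of $P_\pm$. After scaling, it gives
\[
\Q[r]P_+\subseteq\K.
\]
Let $W\in\{1-g,-g\}$ and $q\in\Q[r]$. Choose a positive integer $L$ with $q+LB>0$ on $[0,1]$. For a large integer $L'$, Lemma~\ref{lem:mult} with $\rho=1$ gives $(q+LB)W+L'rP_+\in\K$. Both $-L'rP_+$ and $-LBW=-L(QW)P_+$ lie in $\Q[r]P_+$. Adding them gives $qW\in\K$. Hence $M\subseteq\K$.

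By \eqref{eq:residues}, there are rationals $\lambda_0,\lambda_1\ge0$ for which $\phi-\lambda_0Y_0^+/r-\lambda_1Y_1^-/(1-r)$ has no pole at $0$ or $1$. This difference lies in $M$, so $\phi\in\K$.

\claim{4}{If $x\in\{0,1\}$, then $\phi\in\K$.}
By duality, assume that $x=0$. Let
\[
X=r^{m-1}(1-g),\qquad P_+=r^m(1-g+\eta Y_1^+),\qquad P_-=-g,
\]
where the rational $\eta>0$ is so small that $1-g+\eta Y_1^+>0$ on $[0,1]$. These functions, and $rX$, lie in $\K$. Since $g>0$ on $(0,1]$, the polynomials $A=-QP_-/r^m$ and $B=QP_+/r^m$ are positive on $[0,1]$. Again $AP_++BP_-=0$. For $W\in\{rX,-g\}$ and $q\in\Q[r]$, write
\[
qW=(q+LB)W+(L'A-LQW/r^m)P_++L'BP_-.
\]
Choosing first $L$ and then $L'$ large makes the three polynomial multipliers positive on $[0,1]$. Add the term $r\cdot X$ and apply Lemma~\ref{lem:mult} with $\rho=r^{m-1}$. The limits for $W,P_+,P_-,X$ are $0,0,0,1$, so $qW+rX\in\K$.

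The case $W=rX$, $q=-2$ gives $-rX\in\K$. Therefore $qW\in\K$ in all cases. The $\Q[r]$-module generated by $rX$ and $g$ contains $r^m=rX+r^mg$, and by B\'ezout's identity it is $r^mM$. Thus $r^mM\subseteq\K$.

Finally, $\phi=O(r^m)$ at $0$, because $|\Phi_0|\le F$. By \eqref{eq:residues}, we have $\phi-\lambda r^mY_1^-/(1-r)\in r^mM$ for some rational $\lambda\ge0$. The subtracted term lies in $\K$, since $Y_1^-/(1-r)\in\K$ is non-negative near $0$. So $\phi\in\K$.
\end{proof}

\subsection{From one ratio to all ratios}

\begin{lemma}\label{lem:lattice}
There are finitely many tame functions $t_{ij}$ with $\Phi_0=\max_i\min_jt_{ij}$ on $(0,1)$.
\end{lemma}
\begin{proof}
Let $\mathcal L$ be the lattice generated by the tame functions under $\max$ and $\min$. By distributivity, it is enough to show that $\Phi_0\in\mathcal L$. We use the compactness argument of the Stone--Weierstrass theorem \cite{Sto48}. Suppose that for all $x,y\in[0,1]$, some element of $\mathcal L$ is at least $\Phi_0$ near $x$ and at most $\Phi_0$ near $y$. For fixed $x$, a minimum over finitely many $y$ is then at most $\Phi_0$ everywhere and equals it near $x$. A maximum over finitely many $x$ equals $\Phi_0$. It remains to treat each pair $x,y$.

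If $x\ne y$, choose an affine function $\ell$ over $\Q$ with $\ell(f(x))>2$ and $\ell(f(y))<-2$. The function $F\cdot\ell(f)$ is mild. Lemma~\ref{lem:approx} with $\delta=1$ gives a tame function that is at least $F$ near $x$ and at most $-F$ near $y$. This suffices, since $|\Phi_0|\le F$.

If $x=y$ is not a breakpoint of $f$, use Lemma~\ref{lem:local}. Finally, let $x=y$ be a breakpoint, and let $c=f(x)$.

\claim{1}{There is $p\in\Q[r]$ with $p(x)=c$, with $0<p<1$ and $p[x,\cdot]>0$ on $[0,1]$, and with $p'(x)$ arbitrarily close to any prescribed positive number.}
Let $\mu$ be the minimal polynomial of $x$. Its roots in $[0,1]$ are simple and lie in $(0,1)$. Let $g$ be a branch at $x$, and choose $p_0\in\Q[r]$ with $p_0(x)=g(x)$. Then $p_0$ and $g$ agree at all roots of $\mu$. By (A1) and (A2), $p_0$ maps the roots in $(0,x)$ into $(0,c)$, and those in $(x,1)$ into $(c,1)$. Hence there is a smooth $\psi:[0,1]\to(0,1)$ that agrees with $p_0$ at all roots in $[0,1]$, has $\psi[x,\cdot]>0$, and has the prescribed derivative at $x$. Approximate the smooth function $(\psi-p_0)/\mu$ in the $C^1$ norm by $q\in\Q[r]$, and take $p=p_0+\mu q$. This proves the claim.

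\smallskip
Apply Lemma~\ref{lem:core} with $P_+=1-f$, $P_-=-f$, $A=p$, $B=1-p$, and $\delta=0$. It shows that $p-f$ agrees near $x$ with a tame function. Both one-sided derivatives of $f$ at $x$ are positive, so we can choose $p'(x)$ above both or below both. We obtain tame functions $S_+$ and $S_-$ that vanish at $x$, and whose one-sided derivatives there are both positive and both negative, respectively.

By Lemma~\ref{lem:local}, there are tame functions $a_L$ and $a_R$ that agree with $\Phi_0$ immediately to the left and to the right of $x$, respectively. The differences $a_L-\Phi_0$ and $a_R-\Phi_0$ are locally Lipschitz and vanish at $x$. So for a large integer $K$, near $x$, we have $a_L+KS_-\le\Phi_0$ on the right and $a_R+KS_+\le\Phi_0$ on the left. Therefore, near $x$,
\[
\max\bigl(\min(a_L,\,a_L+KS_-),\ \min(a_R,\,a_R+KS_+)\bigr)=\Phi_0.\qedhere
\]
\end{proof}

\subsection{Putting it all together}\label{sec:together}

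Lemma~\ref{lem:ops}(iii) simulates a maximum or a minimum only when its arguments are close to each other. We therefore pull all the arguments towards $\Phi$, in a way that keeps exact those that already equal $\Phi$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:necessary} and~\ref{lem:zero}, it remains to show that the zero function is proper. Let $a_{ij}=\Theta_0+t_{ij}\in\C$, with $t_{ij}$ from Lemma~\ref{lem:lattice}. Since $|\Phi_0|\le F$, there is a constant $K$ such that
\begin{equation}\label{eq:atoms}
\Phi=\max_i\min_ja_{ij},\qquad-Kf\le a_{ij}-\Phi\le K(1-f).
\end{equation}
Let $n$ be a large integer, and let $\tau=(U_+-U_-)/(2n)$. Then $F/(2n)\le\tau\le3F/(2n)$. By Lemma~\ref{lem:approx}, choose $\Theta\in\C$ with $|\Theta-\Phi|\le\tau$. For each pair $i,j$, define
\[
y_0=a_{ij},\qquad y_{k+1}=T\Bigl\{y_k+\frac{U_+}n,\ \ y_k+\frac{U_-}n,\ \ \Theta+\frac{kU}n+\frac{U_++U_-}{2n}\Bigr\},
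\]
and let $b_{ij}=y_n$. This function is proper by Lemma~\ref{lem:ops}(i).

Put $d_k=y_k-\Theta-kU/n$. Using $U/n=(U_++U_-)/(2n)+(2r-1)\tau$, we get
\[
d_{k+1}=T\{d_k+\tau,\ d_k-\tau,\ 0\}-(2r-1)\tau=
\begin{cases}
\tau+r(d_k-\tau)&\text{if }d_k>\tau,\\
d_k&\text{if }|d_k|\le\tau,\\
-\tau+(1-r)(d_k+\tau)&\text{if }d_k<-\tau.
\end{cases}
\]
For fixed $r$, this is an increasing function of $d_k$, so it commutes with maxima and minima. It also fixes $\Phi-\Theta$. Hence \eqref{eq:atoms} gives the exact identity
\[
\max_i\min_jb_{ij}=\Phi+U.
\]
The bounds in \eqref{eq:atoms} give
\[
-\tau-K(1-r)^nf\ \le\ b_{ij}-\Theta-U\ \le\ \tau+Kr^n(1-f).
\]
As $n\to\infty$, both bounds are $o(\omega)$, uniformly on $(0,1)$. Indeed, $\tau\le3\omega/(2n)$, and
\[
\frac{r^n(1-f)}\omega=\frac{r^{n+1}(1-r)}f=O\bigl(r^{n+1-m}(1-r)\bigr)=O(1/n).
\]
The remaining term is dual. Fix $n$ so that any two of the $b_{ij}$ differ by at most $\gamma\omega$.

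By \eqref{eq:tolerance} and Lemma~\ref{lem:ops}(iii), the functions $\min_jb_{ij}+\frac r{1-r}D_+$ are proper. Any two of them again differ by at most $\gamma\omega$. A second application of the lemma shows that
\[
\max_i\min_jb_{ij}+\frac r{1-r}D_++\frac{1-r}rD_-=\Phi+U+\frac r{1-r}D_++\frac{1-r}rD_-
\]
is proper. By \eqref{eq:Phi}, this is the zero function.
\end{proof}

\begin{corollary}\label{cor:shapes}
\begin{enumerate}
\item[(i)] A non-constant $g\in\Q(r)$ without poles in $[0,1]$ is a value curve iff $g'>0$ on $(0,1)$.
\item[(ii)] If two value curves agree at $0$ and at $1$, then their maximum and their minimum are value curves.
\item[(iii)] A piecewise-linear value curve is linear, and $r-r^2$ is not a branch of any value curve.
\end{enumerate}
\end{corollary}
\begin{proof}
Item (i) is the case of one piece. In (ii), each branch inherits (A1) and (A2) from the curves that it comes from. For (iii), a piecewise-linear function that is not linear has a piece of slope greater than $f(1)-f(0)$, which violates (A1). The function $g=r-r^2$ has $g[x,1-x]=0$ for every $x$, which violates (A2).
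\end{proof}

\section{Threshold Ratios}

We now determine which numbers are threshold ratios of strongly-connected games.

\begin{theorem}\label{thm:thresholds}
A number $x\in(0,1)$ is the threshold ratio of a strongly-connected mean-payoff poorman game iff it is algebraic and its minimal polynomial over $\Q$ has no other root in $(0,1)$. Every algebraic $x\in(0,1)$ is a threshold ratio in a game that consists of two BSCCs and one further vertex.
\end{theorem}
\begin{proof}
Non-constant value curves are strictly increasing. So by Theorem~\ref{thm:AHI}, a strongly-connected game has threshold $x\in(0,1)$ iff its curve is non-constant and vanishes at $x$. In that case, a branch $g$ at $x$ is a nonzero element of $\Q(r)$ with $g(x)=0$. Thus $x$ is algebraic, and $g$ vanishes at all its conjugates. By (A2), $g$ has no other zero in $(0,1)$.

Conversely, suppose that $x$ is the only root in $(0,1)$ of its minimal polynomial $\mu$. Since $\mu$ is irreducible, it does not vanish at $0$ or $1$. Choose its sign so that $\mu(s)/(s-x)>0$ on $[0,1]$, and let $Q\in\Q[r]$ be $C^1$-close to this quotient. Then $\mu/Q$ is $C^1$-close to $s-x$, so it has positive derivative. It vanishes at $x$, and it is a value curve by Corollary~\ref{cor:shapes}(i).

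For the last statement, we use the following case of \cite[Sections 3 and 4.5]{AHI18}. If a vertex outside the BSCCs has two neighbors, which lie in BSCCs with thresholds $y<z$, then its threshold is $z/(1-y+z)$. This equals $x$ when $z=x(1-y)/(1-x)$.

The number field $\Q(x)$ is dense in the product of its archimedean completions. Hence we can choose $y\in\Q(x)$ slightly below $x$, with arbitrarily large absolute value under every other embedding of $\Q(x)$ into $\mathbb C$. Then $0<y<x<z<1$, and all other conjugates of $y$ and $z$ have absolute value greater than $1$. By the first part, both $y$ and $z$ are thresholds of strongly-connected games.
\end{proof}

\section{The Number of Pieces}

For the lower bound we repeatedly fold an interval in two. This is the familiar tent-map idea, used for example in \cite{Tel16}. The point here is to implement a fold using only $T$ and no new weights.

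\begin{theorem}\label{thm:exp}
For every $n$, there is a strongly-connected game with $O(n)$ vertices, out-degree $2$, and weights in $\{0,6,7,8\}$, whose value curve has at least $2^n$ breakpoints. Conversely, the curve of a strongly-connected game with $n$ vertices and out-degree $2$ has $2^{O(n)}$ breakpoints.
\end{theorem}
\begin{proof}
For the upper bound, there are at most $n4^n$ patterns in the proof of Lemma~\ref{lem:necessary}. By Cramer's rule, the numerator and denominator of each $g_\sigma$ have degree at most $n$. So two distinct functions $g_\sigma$ agree in at most $2n$ points.

For the lower bound, let $a_0=6$, $b_0=T\{0,8\}=8r$, and $c_0=7$. For $k\ge0$, define
\[
\begin{aligned}
a_k'&=T\{a_k,b_k\},&c_k'&=T\{b_k,c_k\},&e_k&=T\{a_k,c_k\},\\
c_{k+1}&=T\{a_k',c_k'\},\qquad&a_{k+1}&=T\{a_k',c_{k+1}\},\qquad&b_{k+1}&=T\{b_k,e_k\}.
\end{aligned}
\]
Here primes do not denote derivatives. Let $y_k=(b_k-a_k)/(c_k-a_k)$. Call a closed interval $J\subseteq[\frac34,\frac78]$ \emph{$k$-good} if, on $J$, the functions $a_k,b_k,c_k$ are polynomials, $a_k<c_k$, and $0\le y_k\le1$, with $y_k=0$ at one endpoint and $y_k=1$ at the other. The interval $[\frac34,\frac78]$ is $0$-good.

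\claim{1}{Every $k$-good interval $J$ contains two $(k+1)$-good intervals with disjoint interiors.}
Fix $r\in J$. Since $T_r$ commutes with increasing affine maps, we may normalize $(a_k,b_k,c_k)$ to $(0,y,1)$. Then $a_k'=ry<c_k'=r+(1-r)y$, and
\[
b_{k+1}=\begin{cases}r^2+(1-r)y&\text{if }y\le r,\\ry+r(1-r)&\text{if }y\ge r.\end{cases}
\]
Let $t=(b_{k+1}-a_k')/(c_k'-a_k')$. We have $t=r$ for $y\in\{0,1\}$, and $t=\frac12$ for $y=r$. The relative positions of $a_{k+1}$ and $c_{k+1}$ in $[a_k',c_k']$ are $r^2$ and $r$. Thus $a_{k+1}<c_{k+1}$ and $y_{k+1}=(t-r^2)/(r-r^2)$. This equals $1$ when $y\in\{0,1\}$, and it is negative when $y=r$, since $r^2>\frac12$.

From each endpoint of $J$, move inwards up to the first point with $y_k(r)=r$. This gives two intervals with disjoint interiors. On each of them, all the comparisons above have a fixed outcome, so $a_{k+1},b_{k+1},c_{k+1}$ are polynomials. Also, $y_{k+1}$ goes from $1$ to a negative number. Its first zero, and the last earlier point at which it equals $1$, bound a $(k+1)$-good interval. This proves the claim.

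\smallskip
We obtain $2^n$ intervals that are $n$-good and have disjoint interiors. On each, $b_n-e_n$ is a polynomial with opposite signs at the two endpoints. Therefore
\[
b_{n+1}=\tfrac12(b_n+e_n)+(r-\tfrac12)|b_n-e_n|
\]
has a breakpoint in the interior of each.

It remains to build the game. Take a leaf for each of the constants $0,6,7,8$, with that weight. Take a vertex of weight $0$ for each application of $T$ needed for $b_{n+1}$, with edges to its two arguments. The root is $b_{n+1}$. This graph can be layered so that every edge spans a bounded number of layers. By subdividing edges with $O(n)$ vertices of weight $0$, we make all paths from the root to a leaf have the same number $L$ of vertices. Edges from the leaves back to the root make the graph strongly connected.

Let $\lambda=b_{n+1}(r)/L$. Give each vertex the potential $a(r)-j\lambda$, where $a$ is the function that it computes and $j$ is the number of vertices on a path from it down to a leaf. This solves \eqref{eq:pot}, so the value curve is $b_{n+1}/L$. To make all out-degrees exactly $2$, take two copies of the game, and connect each vertex of out-degree $1$ to both copies of its neighbor. The same potential solves \eqref{eq:pot}.
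\end{proof}

\section{Discussion}

We determined the range of the equivalence of \cite{AHI18} between strongly-connected mean-payoff poorman games and biased random-turn games. Any property of value curves that holds for all these games is a consequence of Theorem~\ref{thm:main}. The same theorem determines the curves of other mechanisms with a random-turn equivalence. For example, suppose that a fixed fraction $t$ of each winning bid goes to the opponent. By \cite{AHZ19}, the curves are then exactly the functions $r\mapsto f\bigl(\frac{r+t(1-r)}{1+t}\bigr)$, with $f$ admissible or a rational constant.

Three questions remain open. First, our construction uses polynomial approximation and compactness, and we do not know how large the smallest game with a given curve can be. Second, the construction uses out-degrees larger than $2$, and we have not characterized the curves of games of out-degree $2$. Third, Theorem~\ref{thm:thresholds} concerns mean-payoff objectives, and we do not know which algebraic numbers are thresholds of reachability poorman games.

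\small
\begin{thebibliography}{99}
\bibitem{AC26} A.~Asadi and K.~Chatterjee. Values of absorbing recursive games express all real algebraic numbers. arXiv:2609.11583, 2026.
\bibitem{AHGKM26} A.~Asadi, T.~A. Henzinger, E.~Kafshdar Goharshady, P.~Kebis, and K.~Mallik. Generalized bidding games: where bidding and stochastic games meet. arXiv:2606.29420, 2026.
\bibitem{ASZ19} G.~Ashkenazi-Golan, E.~Solan, and A.~Zseleva. Characterizing the value functions of polynomial games. arXiv:1910.06798, 2019.
\bibitem{AHC19} G.~Avni, T.~A. Henzinger, and V.~Chonev. Infinite-duration bidding games. \emph{J. ACM}, 66(4), 2019.
\bibitem{AHI18} G.~Avni, T.~A. Henzinger, and R.~Ibsen-Jensen. Infinite-duration poorman-bidding games. In \emph{Proc. WINE}, 2018. Full version: arXiv:1804.04372.
\bibitem{AHZ19} G.~Avni, T.~A. Henzinger, and Dj.~\v{Z}ikeli\'c. Bidding mechanisms in graph games. In \emph{Proc. MFCS}, 2019. arXiv:1905.03835.
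\bibitem{AJZ21} G.~Avni, I.~Jecker, and Dj.~\v{Z}ikeli\'c. Infinite-duration all-pay bidding games. In \emph{Proc. SODA}, 2021. arXiv:2005.06636.
\bibitem{GG04} S.~Gaubert and J.~Gunawardena. The Perron--Frobenius theorem for homogeneous, monotone functions. \emph{Trans. Amer. Math. Soc.}, 356, 2004.
\bibitem{LLPSU99} A.~J. Lazarus, D.~E. Loeb, J.~G. Propp, W.~R. Stromquist, and D.~H. Ullman. Combinatorial games under auction play. \emph{Games and Economic Behavior}, 27, 1999.
\bibitem{LSS15} E.~Lehrer, E.~Solan, and O.~N. Solan. The value functions of Markov decision processes. arXiv:1511.02377, 2015.
\bibitem{MP05} E.~Mossel and Y.~Peres. New coins from old: computing with unknown bias. \emph{Combinatorica}, 25, 2005.
\bibitem{PSSW07} Y.~Peres, O.~Schramm, S.~Sheffield, and D.~B. Wilson. Random-turn Hex and other selection games. \emph{Amer. Math. Monthly}, 114, 2007.
\bibitem{Pol28} G.~P\'olya. \"Uber positive Darstellung von Polynomen. \emph{Vierteljschr. Naturforsch. Ges. Z\"urich}, 73:141--145, 1928.
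\bibitem{Sto48} M.~H. Stone. The generalized Weierstrass approximation theorem. \emph{Math. Magazine}, 21, 1948.
\bibitem{Tel16} M.~Telgarsky. Benefits of depth in neural networks. In \emph{Proc. COLT}, 2016.
\end{thebibliography}
\end{document}
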